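\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathscr U}
\newcommand{\Y}{\mathscr Y}
\newcommand{\M}{\overline M}

\title{\sc Integrable utilities in an economy with public projects: rigidity and the number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several characterizations of cost share equilibria assume integrable utilities, which means that all public projects generate the same utility possibility set. We ask what this implies for preferences when there are $n$ agents, $\ell$ private goods and smooth utilities. Suppose that $n\ge \ell+2$ and that the utilities at one project are generic. Then, near each point of a dense set of Pareto optima, every other project acts on the expenditure functions through a common change of prices, a common rescaling of incomes and lump-sum transfers. The bound is exact: for $2\le n\le \ell+1$ this rigidity fails on an open set of utilities. For $n\ge 2\ell+1$, a rank condition on income effects can replace genericity. If rigidity holds and all utilities are analytic, the Pareto frontier determines the distribution of income. In that case we characterize integrability and show that it yields a linear cost share equilibrium whenever individual endowments are proportional to the total.
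\end{abstract}

\section{Introduction}

This paper studies an assumption on which part of the theory of cost share equilibria rests. In the model of Mas-Colell (1980), public projects form a set with no linear or order structure. Diamantaras and Gilles (1996) and Gilles and Diamantaras (1998) allowed for several private goods, whose prices may depend on the project. Basile et al.\ (2016) let the cost shares depend on the project as well; see also Graziano et al.\ (2023). Graziano and Romaniello (2012) characterized linear cost share equilibria by the veto power of the grand coalition. For this they used \emph{integrable utilities}: the welfare that agents obtain from a feasible allocation can be matched by a feasible allocation with any other project. Bhowmik (2025) extends their characterizations to Banach lattices and project-dependent shares, and maintains integrability throughout.

Integrability concerns the economy as a whole and says nothing explicit about any individual. It seems to leave room for projects that change the tastes of different agents in unrelated ways, provided that gains and losses can be offset. Is there such room? To our knowledge, the question has not been studied. We answer it for smooth preferences over $\ell$ private goods, and the answer depends on the number $n$ of agents.

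Let $E_i^z(p,\tau)$ be the expenditure that agent $i$ needs to reach utility $\tau$ under the project $z$. Prices are normalized so that the resources left after paying for the project are worth one. Our first main result (Theorem \ref{thm:rigid}) concerns $n\ge\ell+2$ and generic utilities at a single project $y$. Integrability then forces every other project $z$ to satisfy
\[
E_i^z(\varphi(p),\tau)=\kappa(p)\,E_i^y(p,\tau)+\beta_i(p)\qquad\text{for all agents } i,
\]
near each point of a dense set of Pareto optima. Neither the change of prices $\varphi$ nor the factor $\kappa$ depends on the agent, and the transfers $\beta_i$ do not depend on the utility level. No genericity is required at $z$. In other words, a generic exchange economy with $n\ge\ell+2$ can be recovered locally, up to these transformations, from its Pareto frontier in utility space. For $n\ge2\ell+1$, the conclusion holds at every optimum with positive utilities at which any $\ell$ agents have linearly independent income effects. Theorem \ref{thm:flex} shows that the bound $\ell+2$ is exact. If $2\le n\le\ell+1$, there is an open set of utilities for which the identity can be violated at any prescribed optimum with positive utilities.

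Our second main result draws the consequences for equilibrium. If all utilities are analytic, the identity becomes global, with $\kappa=1$ and $\beta_i=0$. Integrability then holds if and only if all projects generate the same profiles of expenditure functions at their efficiency prices (Theorem \ref{thm:char}). In particular, each point of the frontier has the same income distribution under all projects. This gives a cost share equilibrium under a condition on endowments, which holds when they are proportional to the total (Theorem \ref{thm:exist}). The set of projects is arbitrary. Analyticity can be dropped if rigidity holds on a dense set and each agent is dispensable for sustaining the equilibrium prices. With $2\le n\le\ell+1$, we construct integrable economies with equal endowments that have no cost share equilibrium, starting from any utilities in an open set (Theorem \ref{thm:none}). These economies are smooth but need not be analytic. We therefore claim exactness of the bound for rigidity, and not for the analytic results. We do not treat infinite-dimensional commodity spaces.

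The closest earlier result is that of Bergstrom and Cornes (1983). With one private good, they show that the efficient amount of public goods is independent of distribution when, and under regularity conditions only when, preferences have a representation $A(z)x_i+B_i(z)$. For $\ell=1$ our identity has the same affine form, and Lemma \ref{lem:leaf} uses a separation of variables of the same kind. The new difficulty with several goods is that the prices supporting two projects have no evident relation to each other. Bergstrom and Varian (1985) and Chiappori and Gugl (2020) allow many goods, but characterize the preferences that give flat frontiers. Billera and Bixby (1973) determine which sets are Pareto surfaces, whereas we ask whether the economy behind a surface is unique. By Eisenberg (1961), the frontier determines incomes within the class of concave utilities that are homogeneous of degree one. Sertel and Yildiz (2003) show that, in general, a bargaining problem does not determine Walrasian payoffs. Chiappori et al.\ (2004) identify preferences from the dependence of equilibrium prices on endowments; here no prices, incomes or bundles are given. Two of our methods are adapted from other fields. Lemma \ref{lem:second} is a variant of the uniqueness argument for factor models of Anderson and Rubin (1956). Lemma \ref{lem:alg} is the tangent space principle used to prove generic uniqueness of tensor decompositions, as in Chiantini and Ottaviani (2012).

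Section \ref{sec:model} describes the model. Section \ref{sec:rigid} proves the rigidity theorem and the exactness of its bound. Section \ref{sec:ce} turns to income distributions and cost share equilibria. The proofs of four auxiliary lemmas are in Section \ref{sec:app}.

\section{Description of the Model}\label{sec:model}

The agents are $N=\{1,\dots,n\}$, with $n\ge2$, and the private commodity space is $\R^\ell$. There is an arbitrary nonempty set $\Y$ of public projects and a cost function $c:\Y\to\R^\ell_+$. Agent $i$ has an endowment $e_i\in\R^\ell_+$ and a utility function $u_i:\R^\ell_+\times\Y\to\R$. We write
\[
u_i^z=u_i(\cdot,z),\qquad {\bf e}=\sum_{i\in N}e_i,\qquad \omega^z={\bf e}-c(z),
\]
and assume that $\omega^z\gg0$ for all $z$. An allocation $(x_1,\dots,x_n,y)$ is {\bf feasible} if $\sum_ix_i=\omega^y$. The open unit simplex of $\R^k$ is denoted by $\Delta_k$.

\begin{definition}
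A feasible allocation $(x_1,\dots,x_n,y)$ is a {\bf cost share equilibrium} if there are prices $\pi:\Y\to\R^\ell_+$ and shares $\rho:N\times\Y\to[0,1]$, with $\sum_i\rho(i,z)=1$ for all $z$, such that each $(x_i,y)$ maximizes $u_i$ on
\[
\{(\xi,z)\in\R^\ell_+\times\Y:\ \pi(z)\cdot\xi+\rho(i,z)\,\pi(z)\cdot c(z)\le\pi(z)\cdot e_i\}.
\]
It is {\bf linear} if $\rho$ can be taken independent of $z$.
\end{definition}

\noindent{\bf Integrable utilities:} Whenever $(x_1,\dots,x_n,y)$ is feasible and $z\in\Y$, some feasible allocation $(\xi_1,\dots,\xi_n,z)$ satisfies $u_i^z(\xi_i)\ge u_i^y(x_i)$ for all $i$.

\begin{definition}
Let $\U$ be the set of continuous, strongly monotone functions $u:\R^\ell_+\to\R_+$ with $u(0)=0$ such that, on $\R^\ell_{++}$,
\begin{itemize}
\item[(i)] $u$ is $C^\infty$, $\nabla u\gg0$, and $D^2u$ is negative definite on the orthogonal complement of $\nabla u$;
\item[(ii)] $x\mapsto(\nabla u(x)/\|\nabla u(x)\|_1,\,u(x))$ is a diffeomorphism onto $\Delta_\ell\times(0,\infty)$.
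\end{itemize}
We call $u$ {\bf analytic} if it is real analytic on $\R^\ell_{++}$.
\end{definition}

\emph{Throughout the paper, $u_i^z\in\U$ for all $i$ and $z$.} Such functions are quasi-concave, have range $[0,\infty)$ and give interior demands. Hence the desirability and essentiality conditions of Bhowmik (2025) hold. We identify $u\in\U$ with its restriction to $\R^\ell_{++}$ and use the Whitney (strong) $C^\infty$ topology.

\begin{lemma}\label{lem:open}
The set $\U$ is open in $C^\infty(\R^\ell_{++})$. The space $\U^n$ is a Baire space in which the analytic profiles are dense.
\end{lemma}

For $u\in\U$, $p\gg0$ and $\tau\ge0$, let $h(p,\tau)$ be the unique cheapest bundle with utility at least $\tau$, and let $E(p,\tau)=p\cdot h(p,\tau)$. For $\tau>0$, the map $h$ inverts the map in (ii), up to the normalization of $p$. We use the following standard facts (Mas-Colell, 1985, Chapter 2). For $\tau>0$,
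\[
\nabla_pE=h,\qquad \partial_\tau E>0,\qquad \nabla u(h(p,\tau))=p/\partial_\tau E(p,\tau),
\]
and $D_ph$ is negative semidefinite with kernel $\R p$. Also, $E(p,\tau)\to0$ as $\tau\to0$.

A {\bf market} is a pair $(u,\omega)\in\U^n\times\R^\ell_{++}$. Its normalized prices and its utility possibility set are
\begin{align*}
\Pi&=\{p\gg0:\ p\cdot\omega=1\},\\
K&=\{t\in\R^n_+:\ u_i(x_i)\ge t_i\text{ for all } i,\text{ for some division $(x_i)$ of }\omega\}.
\end{align*}
Let $\M$ be the set of maximal elements of $K$, and let $M=\M\cap\R^n_{++}$. Two markets are {\bf equivalent} if they have the same set $K$. Each project $z$ defines a market $(u^z,\omega^z)$, whose objects carry the superscript $z$. Utilities are integrable exactly when all these markets are equivalent.

\begin{lemma}\label{lem:front}
Every market has the following properties.
\begin{itemize}
\item[\rm(a)] The set $\M$ is compact, meets each ray of $\R^n_+$ exactly once, and is the closure of $M$.
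\item[\rm(b)] If $t\in K$, then $\sum_iE_i(\cdot,t_i)\le1$ on $\Pi$. A vector $t\in\R^n_+$ lies in $\M$ if and only if this function has a critical point in $\Pi$ with value $1$. That point, $p(t)$, is then its unique maximizer, and $x_i(t)=h_i(p(t),t_i)$ is the only division of $\omega$ that gives utilities at least $t$. The maps $p$ and $x_i$ are continuous on $\M$.
\item[\rm(c)] The set $M$ is a connected $C^\infty$ hypersurface with normal vector $\lambda(t)$, where $\lambda_i(t)=\partial_\tau E_i(p(t),t_i)$, and $p:M\to\Pi$ is $C^\infty$. Both $M$ and $p$ are analytic if the utilities are.
\item[\rm(d)] For $t\in M$, let $m_i(t)=\partial_\tau h_i(p(t),t_i)$. Then $\ker dp(t)=\{v\in\R^n:\sum_iv_im_i(t)=0\}$.
\end{itemize}
\end{lemma}

We call $m_i(t)$ the {\bf income effect} of agent $i$ at $t$; it is tangent to her Engel curve. Her {\bf income share} is $w_i(t)=E_i(p(t),t_i)$. The income shares add up to one.

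\section{Markets with a Common Pareto Frontier}\label{sec:rigid}

In this section, primes refer to a second market $(u',\omega')$ that is equivalent to $(u,\omega)$.

\begin{definition}
The second market is a {\bf repricing} of the first at $s\in M$ if there are a neighbourhood $W$ of $p(s)$ in $\Pi$ and smooth maps $\varphi:W\to\Pi'$, $\kappa:W\to(0,\infty)$ and $\beta_i:W\to\R$, with $\sum_i\beta_i=1-\kappa$, such that
\begin{equation}\label{eq:rep}
E_i'(\varphi(p),\tau)=\kappa(p)E_i(p,\tau)+\beta_i(p)
\end{equation}
for all $i\in N$, all $p\in W$ and all $\tau$ in an interval around $s_i$. The market $(u,\omega)$ is {\bf rigid at $s$} if every equivalent market is a repricing of it at $s$.
\end{definition}

Summing \eqref{eq:rep} at $(p(t),t_i)$ gives $\sum_iE'_i(\varphi(p(t)),t_i)=1$. By Lemma \ref{lem:front}(b), a repricing therefore satisfies
\begin{equation}\label{eq:phi}
p'(t)=\varphi(p(t))\qquad\text{for all $t\in M$ near $s$.}
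\end{equation}

\subsection{Many Agents}

Let $n\ge\ell+2$. We call $s\in M$ {\bf heterogeneous} if any $\ell$ of the vectors $m_1(s),\dots,m_n(s)$ are linearly independent. This is an open condition on $s$. By Lemma \ref{lem:front}(d), $p$ is a submersion at such a point. Hence $L=\{t\in M:p(t)=p(s)\}$ is, near $s$, a manifold of dimension $n-\ell\ge2$. A vector of $T_sL$ with $n-\ell$ zero coordinates is zero, so that
\begin{equation}\label{eq:ind}
\text{any $n-\ell$ of the forms $dt_1,\dots,dt_n$ are linearly independent on $T_sL$.}
\end{equation}

\begin{theorem}\label{thm:rigid}
Fix $\omega\gg0$.
\begin{itemize}
\item[\rm(a)] Let $n\ge\ell+2$. For all $u$ in an open dense subset of $\U^n$, the market $(u,\omega)$ is rigid at some point. For all $u$ in a residual subset of $\U^n$, it is rigid at every point of an open dense subset of $M$.
\item[\rm(b)] Let $n\ge2\ell+1$. Then every market $(u,\omega)$ is rigid at each of its heterogeneous points.
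\end{itemize}
\end{theorem}

The first lemma reduces the theorem to the following assertion: redistributions that leave prices unchanged in one market also leave them unchanged in the other.

\begin{lemma}\label{lem:leaf}
Let $n\ge\ell+2$ and let $s$ be heterogeneous. If $\ker dp(t)\subseteq\ker dp'(t)$ for all $t$ near $s$, then the second market is a repricing of the first at $s$.
\end{lemma}

\begin{proof}
Work in a neighbourhood of $s$ that consists of heterogeneous points and in which $p$ is a coordinate projection with connected fibres. By hypothesis, $p'=\varphi\circ p$ for a smooth map $\varphi$. Both $\lambda$ and $\lambda'$ are normal to $M$, so $\lambda'=\kappa\lambda$ for a smooth positive function $\kappa$. On the fibre over $p$,
\[
\kappa=\frac{\partial_\tau E'_i(\varphi(p),t_i)}{\partial_\tau E_i(p,t_i)}\qquad\text{for every } i.
\]
Along the fibre, $d\kappa$ is thus a multiple of both $dt_1$ and $dt_2$, and it vanishes by \eqref{eq:ind}. Hence $\kappa$ is a function of $p$. Along the fibre we also have $d(w_i'-\kappa w_i)=(\lambda'_i-\kappa\lambda_i)\,dt_i=0$. So $\beta_i=w_i'-\kappa w_i$ is a function of $p$, and $\sum_i\beta_i=1-\kappa$. This proves \eqref{eq:rep} at the points $(p(t),t_i)$. These points fill a neighbourhood of $(p(s),s_i)$, because $t\mapsto(p(t),t_i)$ is a submersion by \eqref{eq:ind}.
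\end{proof}

When $n\ge2\ell+1$, the curvature of the frontier suffices to verify the hypothesis.

\begin{lemma}\label{lem:second}
If $n\ge2\ell+1$ and $s$ is heterogeneous, then $\ker dp(s)\subseteq\ker dp'(s)$.
\end{lemma}

\begin{proof}
Let $T=T_sM$ and $H=\sum_iD_ph_i(p(s),s_i)$. Differentiating $\sum_ih_i(p(t),t_i)=\omega$ gives $\sum_iv_im_i=-H\,dp(v)$ for $v\in T$. Therefore
\[
v\cdot d\lambda(v)=\sum_i\partial_\tau^2E_i(p(s),s_i)\,v_i^2+R(v),\qquad R(v)=-dp(v)\cdot H\,dp(v).
\]
The form $R$ is positive semidefinite, with kernel $\ker dp(s)=T_sL$ and rank $\ell-1$. The corresponding form $R'$ has kernel $\ker dp'(s)$ and some rank $j\le\ell-1$. From $\lambda'=\kappa\lambda$ and $v\cdot\lambda=0$ we obtain $v\cdot d\lambda'(v)=\kappa\,v\cdot d\lambda(v)$. Hence, on $T$,
\[
D:=R'-\kappa R=\sum_{i\in J}\delta_i\,(dt_i)^2
\]
for some $J\subseteq N$ and some nonzero numbers $\delta_i$.

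Restricting a nondegenerate form to a subspace of codimension $q$ lowers its rank by at most $2q$. Since ${\rm rank}\,D\le2\ell-2<n-2$, we have $J\ne N$. The only linear relation among the $dt_i$ on $T$ is $\sum_i\lambda_i\,dt_i=0$, and it involves all of them. So the $dt_i$ with $i\in J$ are independent on $T$. They form a basis of the image of $D$, regarded as a map $T\to T^*$.

Let $V,V'\subseteq T^*$ be the images of $R$ and $R'$, and write $\dim(V+V')=\ell-1+k$, where $0\le k\le j$. Express $\kappa R$ and $R'$ as sums of $\ell-1$ and $j$ squares. This exhibits $D$ as the pull-back of a nondegenerate form on $\R^{\ell-1+j}$ by a linear map whose image has codimension $j-k$. Thus
\[
|J|={\rm rank}\,D\ge\ell-1+j-2(j-k)\ge2k.
\]
On the other hand, $dt_i\in V+V'$ for $i\in J$, and $V$ is the annihilator of $T_sL$. The restrictions of these $dt_i$ to $T_sL$ therefore span a space of dimension at most $k$. If $k\ge1$, then $|J|\ge k+1$ and $k+1\le n-\ell$, which contradicts \eqref{eq:ind}. So $k=0$ and $V'\subseteq V$, which is the assertion.
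\end{proof}

To reach $n=\ell+2$ we use derivatives of higher order, together with the following algebraic fact. Note that it places no restriction on the second point $Q'$.

\begin{lemma}\label{lem:alg}
Let $X$ be a nonempty open subset of a finite-dimensional real vector space, and let $\Phi:X\to\R^k$ be a rational map without poles in $X$. There is a nonzero polynomial $P$ such that, for $Q,Q'\in X$,
\[
P(Q)\ne0\ \text{ and }\ \Phi(Q')=\Phi(Q)\quad\Longrightarrow\quad{\rm im}\,d\Phi(Q')\subseteq{\rm im}\,d\Phi(Q).
\]
\end{lemma}

Put $r=2n$. Let $\mathscr Q$ be the space of $n$-tuples of polynomials in $\eta\in\R^\ell$ whose terms have degrees between $2$ and $r$. Let $X\subseteq\mathscr Q$ be the open set on which all $n$ quadratic parts are negative definite on $\{\eta_\ell=0\}$. Given a market and $s\in M$, set $\Lambda\xi=(\xi_1,\dots,\xi_{\ell-1},p(s)\cdot\xi)$ and
\begin{equation}\label{eq:U}
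U_i(\eta)=\lambda_i(s)\big[u_i(x_i(s)+\Lambda^{-1}\eta)-s_i\big].
\end{equation}
Since $\nabla u_i(x_i(s))=p(s)/\lambda_i(s)$, there is a unique $Q\in X$ with
\begin{equation}\label{eq:Q}
U_i(\eta)=\eta_\ell+Q_i(\eta)+O(|\eta|^{r+1})\qquad(i\in N).
\end{equation}
We call $Q$ the {\bf jet} of the market at $s$.

\begin{lemma}\label{lem:jet}
Let $n\ge\ell+2$. There is a nonzero polynomial $P$ on $\mathscr Q$, depending only on $n$ and $\ell$, with the following property. If the jet $Q$ of a market at $s$ satisfies $P(Q)\ne0$, then $s$ is heterogeneous, and $\ker dp(s)\subseteq\ker dp'(s)$ for every equivalent market.
\end{lemma}

\begin{proof}
{\bf Step I:} \emph{The Taylor polynomial of the frontier is a rational function of the jet.} Take $Q\in X$ and any smooth germs $U_i$ satisfying \eqref{eq:Q}. For $\zeta\in\R^{n-1}$ near $0$, consider the system
\begin{equation}\label{eq:foc}
U_i(\eta^i)=\zeta_i,\quad \nu_i\nabla U_i(\eta^i)=\nabla U_n(\eta^n)\quad(i<n),\qquad \sum_{i\in N}\eta^i=0.
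\end{equation}
At $\zeta=0$ it has the solution $\eta^i=0$, $\nu_i=1$. Its Jacobian in the unknowns is nonsingular there. Indeed, a vector $(\dot\eta,\dot\nu)$ in the kernel has $\dot\eta^i_\ell=0$ for all $i$. Multiplying the linearized gradient equations by $\dot\eta^i$ and adding gives $\sum_{i\in N}\dot\eta^i\cdot D^2U_i(0)\dot\eta^i=0$. Hence $\dot\eta=0$, and then $\dot\nu=0$.

The system thus has a unique local solution $(\eta(\zeta),\nu(\zeta))$. Put $\nu_n=1$ and $g(\zeta)=U_n(\eta^n(\zeta))$. Then $g(0)=0$ and $\partial g/\partial\zeta_i=-\nu_i$. By implicit differentiation, the derivatives of $\nu$ at $0$ up to order $r-1$ are rational functions of $Q$. Their denominators are powers of the Jacobian determinant. So the Taylor polynomial of $g$ of order $r$ equals $\Phi(Q)$, where $\Phi$ is a rational map without poles in $X$.

Now replace $U_i$ by $U_i+\varepsilon f_i$, where $f\in\mathscr Q$, and differentiate at $\varepsilon=0$. From \eqref{eq:foc} we get $\nabla U_i\cdot\dot\eta^i=-f_i(\eta^i)$ for $i<n$, and hence $\nabla U_n\cdot\dot\eta^n=\sum_{i<n}\nu_if_i(\eta^i)$. Therefore
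\begin{equation}\label{eq:dPhi}
d\Phi(Q)f=\text{the Taylor polynomial of order $r$ of }\ \sum_{i\in N}\nu_i(\zeta)\,f_i(\eta^i(\zeta)).
\end{equation}

\noindent{\bf Step II:} \emph{The choice of $P$.} Write the first $\ell-1$ rows of $D^2Q_i(0)$ as $(B_i\ \,b_i)$, with $B_i$ square. If $Q$ is the jet of a market at $s$, then $\Lambda m_i(s)$ is a nonzero multiple of $(-B_i^{-1}b_i,1)$. The vectors $b_i$ are unrestricted in $X$. Heterogeneity is therefore expressed by the nonvanishing of a nonzero polynomial in $Q$. Let $P$ be its product with the polynomial that Lemma \ref{lem:alg} gives for $\Phi$.

\medskip
\noindent{\bf Step III:} \emph{Comparison of the two markets.} For the germs \eqref{eq:U}, use $\zeta_i=\lambda_i(s)(t_i-s_i)$, $i<n$, as coordinates on $M$. The solution of \eqref{eq:foc} and the function $g$ are then
\[
\eta^i=\Lambda(x_i(t)-x_i(s)),\qquad \nu_i=\frac{\lambda_i(t)\lambda_n(s)}{\lambda_i(s)\lambda_n(t)},\qquad g=\lambda_n(s)(t_n-s_n).
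\]
For an equivalent market we have $\lambda'(s)=\kappa\lambda(s)$ with $\kappa>0$. Define $U'_i$ as in \eqref{eq:U}, keeping the numbers $\lambda_i(s)$ but using $u_i'$, $x'_i(s)$ and $p'(s)/\kappa$. These germs satisfy \eqref{eq:Q} for some $Q'\in X$. Since $M$ is the same, they give the same function $g$, and hence the same $\nu_i$. Thus $\Phi(Q')=\Phi(Q)$. If $P(Q)\ne0$, it follows that
\begin{equation}\label{eq:incl}
{\rm im}\,d\Phi(Q')\subseteq{\rm im}\,d\Phi(Q).
\end{equation}

\noindent{\bf Step IV:} \emph{A count of dimensions on $L$.} The two sides of \eqref{eq:incl} are spaces of $r$-jets at $s$ of functions on $M$. We restrict them to $L$. On $L$, both $\lambda_i(t)$ and $\eta^i$ depend on $t_i$ alone. After multiplication by $\lambda_n(t)$, the sum in \eqref{eq:dPhi} is therefore a sum of $n$ functions of one variable each, all vanishing at $s$. Its $r$-jet lies in the span of the $r$-jets of the $(t_i-s_i)^k$, with $i\in N$ and $1\le k\le r$. So the restriction of ${\rm im}\,d\Phi(Q)$ has dimension at most $nr=2n^2$.

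Suppose that, for some $j$, the differential of $x'_j$ has rank at least two on $T_sL$. Then two linear functions of $x_j'(t)-x'_j(s)$ form part of a coordinate system on $L$. Let $f_j$ run through the monomials of degrees $2,\dots,r$ in these two functions, and let the other $f_i$ be zero. Since $\nu_j(0)=1$, formula \eqref{eq:dPhi} shows that the restriction of ${\rm im}\,d\Phi(Q')$ has dimension at least
\[
\tfrac12(r+1)(r+2)-3=2n^2+3n-2>2n^2.
\]
This contradicts \eqref{eq:incl}.

The bundle $x'_j(t)$ and the pair $(p'(t),t_j)$ are related by a diffeomorphism. Hence $(dp',dt_j)$ has rank at most one on $T_sL$ for every $j$. As $dt_j\ne0$ on $T_sL$, each component of $dp'$ is there a multiple of both $dt_1$ and $dt_2$. By \eqref{eq:ind}, $dp'$ vanishes on $T_sL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Part (b) follows from Lemmas \ref{lem:leaf} and \ref{lem:second}, since heterogeneity is an open condition.

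For (a), note that the jet depends continuously on $s$. The points of $M$ at which $P$ does not vanish on the jet therefore form an open set. By Lemmas \ref{lem:leaf} and \ref{lem:jet}, the market is rigid at each of them. For $d\in\Delta_n$, let $s(u,d)$ be the point of $M$ on the ray through $d$, and let $Q(u,d)$ be the jet there. We show that $\mathscr G_d=\{u\in\U^n:P(Q(u,d))\ne0\}$ is open and dense.

By Lemma \ref{lem:front}, the allocation at $s(u,d)$ is the unique maximizer of $\min_iu_i(x_i)/d_i$ over the divisions of $\omega$. It thus depends continuously on $u$. So do $\lambda_i=1/(\nabla u_i(x_i)\cdot\omega)$, $p=\lambda_i\nabla u_i(x_i)$ and $Q(u,d)$. Hence $\mathscr G_d$ is open.

Next, take $u\in\U^n$, $s=s(u,d)$ and $f\in\mathscr Q$. Add to $u_i$ the function $\chi_i(x)f_i(\Lambda(x-x_i(s)))/\lambda_i(s)$, where $\chi_i$ is a fixed smooth function with compact support in $\R^\ell_{++}$ that equals one near $x_i(s)$. The new profile tends to $u$ as $f\to0$, and it lies in $\U^n$ for small $f$. Values and gradients at the bundles $x_i(s)$ are unchanged. So the optimum on the ray is unchanged, and its jet becomes $Q(u,d)+f$. Since $P\ne0$, the set $\mathscr G_d$ is dense.

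Any one of the sets $\mathscr G_d$ gives the first assertion of (a). Their intersection over all rational $d$ gives the second.
\end{proof}

\begin{remark}\label{rem:ces}
For $A_i\in\R^\ell_{++}$, the CES utility $u_i(x)=(\sum_k\sqrt{A_{ik}x_k})^2$ is analytic and belongs to $\U$, with
\[
E_i(p,\tau)=\frac{\tau}{\sum_jA_{ij}/p_j},\qquad h_{ik}(p,\tau)=\frac{\tau A_{ik}/p_k^2}{(\sum_jA_{ij}/p_j)^2}.
\]
If $n\ge2\ell+1$ and any $\ell$ of the $A_i$ are independent, this market is rigid at every point of $M$. The map $\varphi$ in \eqref{eq:rep} need not come from a linear change of commodities. Indeed, let $\varphi$ be any diffeomorphism of $\Pi$ that is the identity outside a fixed compact set and is sufficiently $C^2$-close to the identity. Then the $E_i(\varphi^{-1}(p),\tau)$ are the expenditure functions of homothetic utilities in $\U$. By Lemma \ref{lem:front}(b), they define an equivalent market.
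\end{remark}

\subsection{Few Agents}

When $n\le\ell+1$, the bundle of a single agent may determine the whole optimum. A change in the tastes of a second agent can then be offset exactly by a change in hers. The construction uses expenditure functions, and the next lemma converts them back into utilities.

\begin{lemma}\label{lem:pert}
Let $u\in\U$. Let $f_\varepsilon(p,\tau)$ be smooth in $(\varepsilon,p,\tau)$, with $f_0=0$ and with supports in a fixed compact subset of $\Pi\times(0,\infty)$. For small $\varepsilon$, the function $E+f_\varepsilon$ is, on $\Pi$, the expenditure function of some $u_\varepsilon\in\U$. Moreover, $u_\varepsilon\to u$ as $\varepsilon\to0$.
\end{lemma}

\begin{lemma}\label{lem:offset}
Suppose that $x_1:M\to\R^\ell$ is an immersion at $s$. Suppose also that, for $i=1,2$, the only $t\in\M$ with $x_i(t)=x_i(s)$ is $s$. Then for small $\varepsilon$ there is an equivalent market $(u',\omega)$ such that $p'(s)=p(s)$ and
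\begin{equation}\label{eq:E2}
E_2'(p(s),\tau)=E_2(p(s),\tau)+\varepsilon\big(1+(\tau-s_2)^2\big)\qquad\text{for $\tau$ near $s_2$.}
\end{equation}
Moreover, $u'\to u$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
{\bf Step I:} \emph{Coordinates.} The map $t\mapsto(t_1,p(t))$ is an immersion at $s$, and $dt_1\ne0$ on $T_sM$. So there are affine coordinates $p=(a,b)\in\R^{n-2}\times\R^{\ell+1-n}$ on $\Pi$ such that $(t_1,a)$ is a chart of $M$ at $s$. Write its inverse as $t(\tau,\alpha)$, defined on an open set $O^*$. Thus $t_1(\tau,\alpha)=\tau$ and $p(t(\tau,\alpha))=(\alpha,b_0(\tau,\alpha))$ for a smooth map $b_0$.

Use the hypothesis for $i=1$ and the compactness of $\M$ to choose the following. Let $O$ be an open ball centred at the coordinates of $s$, with $\overline O\subseteq O^*$. Let $\chi(b)$ be a smooth function that equals one near $b_0(\overline O)$. Take them so small that $\overline O\times{\rm supp}\,\chi$ is a compact subset of $(0,\infty)\times\Pi$, and that every $t\in\M$ with $(t_1,p(t))$ in this set lies in $t(O^*)$. Then
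\begin{equation}\label{eq:loc}
t\in\M\ \text{ and }\ (t_1,p(t))\in O\times{\rm supp}\,\chi\quad\Longrightarrow\quad t\in t(O).
\end{equation}
By the hypothesis for $i=2$, there is a smooth $f$ with compact support in $\Pi\times(0,\infty)$, equal to $1+(\tau-s_2)^2$ near $(p(s),s_2)$, such that
\[
\{t\in\M:(p(t),t_2)\in{\rm supp}\,f\}=t(C)\quad\text{for a compact set } C\subseteq O.
\]

\noindent{\bf Step II:} \emph{The offsetting term.} Define
\[
\Theta_\varepsilon(\tau,a;\alpha,b)=\sum_iE_i\big((a,b),t_i(\tau,\alpha)\big)-1+\varepsilon f\big((a,b),t_2(\tau,\alpha)\big).
\]
For $(\tau,a)\in\overline O$, the function $\Theta_0(\tau,a;\cdot)$ has the maximum $0$ at $(a,b_0(\tau,a))$. This maximum is nondegenerate. Indeed, $\sum_iE_i(\cdot,t_i)$ has a negative definite Hessian on $\Pi$, so that nearby
\[
\Theta_0\le-\gamma\big(|a-\alpha|^2+|b-b_0(\tau,\alpha)|^2\big)\quad\text{for some }\gamma>0.
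\]
By the implicit function theorem, for small $\varepsilon$ there is a locally unique critical point $(\alpha_\varepsilon,b_\varepsilon)(\tau,a)$, smooth in $(\varepsilon,\tau,a)$. Denote the critical value by $-g_\varepsilon(\tau,a)$. At the critical point,
\begin{equation}\label{eq:env}
\Theta_\varepsilon+g_\varepsilon=0,\qquad\partial_b\Theta_\varepsilon=0,\qquad\partial_a\Theta_\varepsilon+\partial_ag_\varepsilon=0,
\end{equation}
the last equality by the envelope theorem.

If $(\tau,a)\notin C$, the term containing $f$ vanishes near $(a,b_0(\tau,a))$. The critical point then does not move, and $g_\varepsilon(\tau,a)=0$. So the map $(\tau,a)\mapsto(\tau,\alpha_\varepsilon(\tau,a))$ is the identity outside $C$ and is $C^1$-close to the identity. For small $\varepsilon$ it is a diffeomorphism of $O$.

\medskip
\noindent{\bf Step III:} \emph{The new market.} Set
\[
E_1'=E_1+\chi(b)g_\varepsilon(\tau,a),\qquad E_2'=E_2+\varepsilon f,\qquad E_i'=E_i\quad(i\ge3).
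\]
By Lemma \ref{lem:pert}, these functions define a profile $u'\in\U^n$ that tends to $u$. Let $t\in\M$. If $t\notin t(O)$, both added terms vanish for prices near $p(t)$, by \eqref{eq:loc} and the choice of $f$. So $p(t)$ is a critical point of $\sum_iE_i'(\cdot,t_i)$ with value one. If $t=t(\tau,\alpha)\in t(O)$, choose $a$ with $\alpha_\varepsilon(\tau,a)=\alpha$. Since $\chi=1$ near $b_\varepsilon(\tau,a)$, equations \eqref{eq:env} show that $(a,b_\varepsilon(\tau,a))$ is such a critical point. By Lemma \ref{lem:front}(b), $\M$ is contained in the frontier of the new market. By Lemma \ref{lem:front}(a), the two frontiers coincide.

Finally, the differential of $f$ vanishes at $(p(s),s_2)$. So the critical point does not move at the centre of $O$, and $p'(s)=p(s)$. Equation \eqref{eq:E2} holds by construction.
\end{proof}

Now let $2\le n\le\ell+1$. Choose $A_1,\dots,A_n\in\R^\ell_{++}$ so that any $n-1$ of them are linearly independent. Choose open convex cones $C_i\subseteq\R^\ell_{++}$ containing $A_i$, so narrow that any $n-1$ vectors taken from different cones are independent. Let $\mathscr O$ be the set of $u\in\U^n$ such that, for every $i$,
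\begin{itemize}
\item[(O1)] $\big(p_k^2\,\partial_\tau h_{ik}(p,\tau)\big)_k\in C_i$ for all $p\gg0$ and $\tau>0$;
\item[(O2)] the Marshallian demand $\xi_i(p,w)$ satisfies $\partial\xi_{ik}/\partial p_j>0$ for $j\ne k$, $p\gg0$ and $w>0$.
\end{itemize}
At each bundle $x$, these are open conditions on $x$ and the first two derivatives of $u_i$ at $x$. Hence $\mathscr O$ is open in the Whitney topology. It contains the CES profile of Remark \ref{rem:ces}.

\begin{theorem}\label{thm:flex}
Let $2\le n\le\ell+1$ and $\omega\gg0$. For every $u$ in the nonempty open set $\mathscr O$, the market $(u,\omega)$ is rigid at no point of $M$.
\end{theorem}

\begin{proof}
We show that Lemma \ref{lem:offset} applies at every $s\in M$. Suppose that $t\in\M$ and $x_i(t)=x_i(s)$. Then $t_i=s_i$ and $p(t)=p(s)=:p$, so
\[
\sum_{j\ne i}\big[h_j(p,t_j)-h_j(p,s_j)\big]=0.
\]
Multiply the $k$th coordinate by $p_k^2$. By (O1), each term with $t_j\ne s_j$ then lies in $C_j$ or in $-C_j$. Independence gives $t=s$. Similarly, $dx_1(v)=0$ gives $v_1=0$ and $dp(v)=0$. Then $\sum_{j\ne1}v_jm_j(s)=0$, and so $v=0$.

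Take the market given by Lemma \ref{lem:offset}, with $\varepsilon\ne0$, and suppose that it is a repricing at $s$. By \eqref{eq:phi}, $\varphi(p(s))=p(s)$. Comparing the first derivatives in $\tau$ of \eqref{eq:rep} and \eqref{eq:E2} at $s_2$ gives $\kappa(p(s))=1$. Comparing the second derivatives then gives $\varepsilon=0$, a contradiction.
\end{proof}

\section{Cost Share Equilibria with Integrable Utilities}\label{sec:ce}

We return to the economy with public projects. When utilities are integrable, $\M$ denotes the frontier common to all projects.

\subsection{The Distribution of Income}

\begin{theorem}\label{thm:char}
Suppose that all $u_i^z$ are analytic and that the market of some project $y$ is rigid at some point. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] Utilities are integrable.
\item[\rm(ii)] The set of profiles $\{(E_1^z(p,\cdot),\dots,E_n^z(p,\cdot)):p\in p^z(M^z)\}$ does not depend on $z$.
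\end{itemize}
When they hold,
\begin{equation}\label{eq:global}
E_i^z(p^z(t),\tau)=E_i^y(p^y(t),\tau)\qquad\text{for all } i\in N,\ z\in\Y,\ t\in\M,\ \tau\ge0.
\end{equation}
In particular, $w^z=w^y$ on $\M$.
\end{theorem}

If $n\ge\ell+2$, the rigidity hypothesis holds for a relatively open and dense set of analytic profiles $u^y$, by Theorem \ref{thm:rigid} and Lemma \ref{lem:open}. If $n\ge2\ell+1$, a single heterogeneous point is enough.

\begin{proof}
Assume (i) and fix $z$. The market of $z$ is a repricing of that of $y$ at some point $s$. For fixed $p\in W$, both sides of \eqref{eq:rep} are analytic in $\tau$, so the identity holds for all $\tau>0$. Letting $\tau\to0$ gives $\beta_i(p)=0$ for every $i$, and hence $\kappa(p)=1$. By \eqref{eq:phi}, equation \eqref{eq:global} holds for all $t$ near $s$. For fixed $\tau>0$, its two sides are analytic on the connected manifold $M$. So it holds on $M$, and by continuity on $\M$. This gives (ii).

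Assume (ii), and take $z,z'\in\Y$ and $t\in M^z$. There is $q\in\Pi^{z'}$ with $\sum_iE_i^{z'}(q,t_i)=1$. By Lemma \ref{lem:front}(b), $\alpha t\notin K^{z'}$ for $\alpha>1$. Exchanging $z$ and $z'$, we see that $M^z$ and $M^{z'}$ meet each strictly positive ray at the same point. By Lemma \ref{lem:front}(a), $K^z=K^{z'}$.
\end{proof}

\begin{remark}
The utility vectors of the competitive equilibria from equal incomes are the $t\in M$ with $w_i(t)=1/n$ for all $i$. Among analytic markets that are rigid at some point, they therefore depend only on the utility possibility set. On this domain, equal-income Walrasian payoffs define a set-valued bargaining solution. Sertel and Yildiz (2003) show that no bargaining solution gives the Walrasian payoffs of all exchange economies.
\end{remark}

Without analyticity, the transfers $\beta_i$ can be eliminated by redistributing income at constant prices. Let $M^*$ be the open subset of $M$ on which the income effects span $\R^\ell$. For $s\in M^*$, let $L(s)$ be the connected component of $s$ in $\{t\in M^*:p(t)=p(s)\}$. We say that {\bf every agent is dispensable} at $s$ if $\inf_{t\in L(s)}t_i=0$ for each $i$.

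\begin{proposition}\label{prop:disp}
Let $n\ge\ell+2$ and let utilities be integrable. Suppose that the market of some project $y$ is rigid on a dense subset of $M$, and that in this market every agent is dispensable at $s\in M^*$. Then $w^z(s)=w^y(s)$ for all $z\in\Y$.
\end{proposition}

\begin{proof}
By \eqref{eq:phi}, $\ker dp^y\subseteq\ker dp^z$ on a dense subset of $M$. Since $dp^y$ has constant rank on $M^*$, the inclusion holds throughout $M^*$. So $p^z$ is constant on $L(s)$. This is a connected submanifold of $\R^n$ of dimension at least two. At each of its points, some two of the $dt_i$ are therefore independent on its tangent space. As in the proof of Lemma \ref{lem:leaf}, it follows that $w_i^z=\kappa w^y_i+\beta_i$ on $L(s)$, with constants $\kappa$ and $\beta_i$. Both prices are constant on $L(s)$, so $w_i^y$ and $w_i^z$ tend to zero as $t_i\to0$. Hence $\beta_i=0$, and summing over $i$ gives $\kappa=1$.
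\end{proof}

\begin{remark}
In the rigid CES market of Remark \ref{rem:ces}, $L(s)=\{t\gg0:\sum_it_ih_i(p(s),1)=\omega\}$. Every agent is dispensable at $s$ exactly when each $n-1$ of the vectors $h_i(p(s),1)$ generate a cone containing $\omega$. If $\ell=1$ and $n\ge3$, the proposition applies to every integrable economy and every $s\in M$. Integrability then says precisely that $u_i(\alpha\omega^z,z)$ is independent of $z$ for all $i$ and all $\alpha\in[0,1]$.
\end{remark}

\subsection{Existence and Non-existence}

\begin{lemma}\label{lem:ce}
Let utilities be integrable. A feasible allocation with utility vector $t$ is a cost share equilibrium with shares $\rho$ if and only if $t\in\M$ and
\begin{equation}\label{eq:ce}
w_i^z(t)=p^z(t)\cdot\big(e_i-\rho(i,z)c(z)\big)\qquad\text{for all } i\in N,\ z\in\Y.
\end{equation}
\end{lemma}

\begin{proof}
If these conditions hold, take $\pi(z)=p^z(t)$. By Lemma \ref{lem:front}(b), the allocation satisfies the budget constraints. A bundle $\xi$ with $u_i^z(\xi)>t_i$ costs more than $w_i^z(t)$, so agent $i$ cannot afford $(\xi,z)$.

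Conversely, let $\pi$ be equilibrium prices and fix $z$. Utilities are unbounded, so $\pi(z)\ne0$, and we may assume that $\pi(z)\cdot\omega^z=1$. The incomes $I_i=\pi(z)\cdot(e_i-\rho(i,z)c(z))$ add up to one. If $u_i^z(\xi)>t_i$, then $\pi(z)\cdot\xi>I_i$. By monotonicity, $u_i^z(\xi)\ge t_i$ implies $\pi(z)\cdot\xi\ge I_i$.

By integrability, some division $(\xi_i)$ of $\omega^z$ gives utilities at least $t$. Every such division must satisfy $\pi(z)\cdot\xi_i=I_i$, and hence $u_i^z(\xi_i)=t_i$, for all $i$. So $t\in\M$ and $\xi_i=x_i^z(t)$. For an agent with $t_i>0$, the bundle $\xi_i$ is interior and minimizes expenditure at both $\pi(z)$ and $p^z(t)$. Hence $\pi(z)=p^z(t)$, and \eqref{eq:ce} follows.
\end{proof}

\begin{theorem}\label{thm:exist}
Let utilities be integrable. Suppose that some $\theta\in\Delta_n$ satisfies $e_i\ge\theta_i({\bf e}-c(z))$ for all $i$ and $z$. Assume one of the following:
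\begin{itemize}
\item[\rm(i)] All $u_i^z$ are analytic, and the market of some project $y$ is rigid at some point.
\item[\rm(ii)] The hypotheses of Proposition \ref{prop:disp} hold at a point $s$ with $w^y(s)=\theta$.
\end{itemize}
Then a cost share equilibrium exists. If $e_i=\theta_i{\bf e}$ for all $i$, there is a linear one, with $\rho(i,z)=\theta_i$.
\end{theorem}

\begin{proof}
In case (i), take a Walrasian equilibrium of the exchange economy with utilities $u_i^y$ and endowments $\theta_i\omega^y\gg0$. Its utility vector $s$ lies in $M$ and satisfies $w^y(s)=\theta$. In either case, Theorem \ref{thm:char} or Proposition \ref{prop:disp} gives $w^z(s)=\theta$ for all $z$.

The numbers $p^z(s)\cdot e_i-\theta_i$ are nonnegative, and their sum is $p^z(s)\cdot c(z)$. Put
\[
\rho(i,z)=\frac{p^z(s)\cdot e_i-\theta_i}{p^z(s)\cdot c(z)}\quad\text{if } c(z)\ne0,\qquad\rho(i,z)=\theta_i\quad\text{if } c(z)=0.
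\]
Then \eqref{eq:ce} holds at $s$, so $(x^y(s),y)$ is a cost share equilibrium. If $e_i=\theta_i{\bf e}$, the numerator equals $\theta_i\,p^z(s)\cdot c(z)$.
\end{proof}

Integrability and proportional endowments alone do not give existence.

\begin{theorem}\label{thm:none}
Let $2\le n\le\ell+1$, $u\in\mathscr O$, $\omega\gg0$ and $\theta\in\Delta_n$. There are profiles $u'\in\U^n$ arbitrarily close to $u$ with the following property. For all sufficiently small $\delta\ge0$, the economy with
\[
\Y=\{y,z\},\quad u^y=u,\quad u^z=u',\quad c(y)=c(z)=\delta\omega,\quad e_i=\theta_i(1+\delta)\omega
\]
has integrable utilities and no cost share equilibrium.
\end{theorem}

\begin{proof}
As above, some $s\in M$ satisfies $w(s)=\theta$. It is unique, by the usual gross substitutes argument. Indeed, suppose that $w(t)=\theta$ and $p(t)\ne p(s)$. Then $\mu=\max_kp_k(t)/p_k(s)>1$. For a good $k$ attaining the maximum, (O2) and (O1) give
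\[
\xi_{ik}(p(t),\theta_i)\le\xi_{ik}(\mu p(s),\theta_i)=\xi_{ik}(p(s),\theta_i/\mu)<\xi_{ik}(p(s),\theta_i).
\]
Summing over $i$ gives $\omega_k<\omega_k$. Hence $p(t)=p(s)$, and so $t=s$.

As shown in the proof of Theorem \ref{thm:flex}, Lemma \ref{lem:offset} applies at $s$. Take $u'$ from that lemma, with $\varepsilon\ne0$. The economy has integrable utilities, because $\omega^y=\omega^z=\omega$. Since $w_2'(s)=\theta_2+\varepsilon$, no $t\in\M$ satisfies $w(t)=w'(t)=\theta$. By compactness, for small $\delta$ no $t\in\M$ satisfies both $w(t)\le(1+\delta)\theta$ and $w'(t)\le(1+\delta)\theta$. These two inequalities follow from \eqref{eq:ce}, so there is no cost share equilibrium.
\end{proof}

\section{Appendix}\label{sec:app}

We use three facts about the strong topology. The diffeomorphisms between two manifolds without boundary form an open set, and the space of $C^\infty$ maps between them is a Baire space (Hirsch, 1976, Chapter 2). On an open subset of $\R^\ell$, the analytic functions are dense among the $C^\infty$ functions (Whitney, 1934).

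\medskip
\noindent{\bf Proof of Lemma \ref{lem:open}:} Let $u\in\U$ and let $v$ be sufficiently close to $u$. We may require that $|v(x)-u(x)|<\min_kx_k$ on $\R^\ell_{++}$. Then $v$ extends continuously to $\R^\ell_+$, with $v=u$ on the boundary. Condition (i) is open.

Let $x\le x'$ with $x\ne x'$. If $x'$ lies on the boundary, so does $x$, and $v(x)=u(x)<u(x')=v(x')$. Otherwise the segment $(x,x']$ is interior, and $\nabla v\gg0$ gives $v(x)<v(x')$. So $v$ is strongly monotone. Condition (ii) holds because diffeomorphisms form an open set. Thus $\U$ is open, and the other assertions follow from the facts quoted above.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:front}:} (a) The set $K$ is compact. If $t\in K$ is not maximal, some division gives everyone at least $t$ and gives one agent more. Her bundle is nonzero. Passing a small part of it to the others gives a point of $K$ that exceeds $t$ in every coordinate. So $\M$ consists of the points of $K$ that are not exceeded in every coordinate. This set is closed, and on each ray it contains exactly the last point of $K$. Radial projection is therefore a homeomorphism from $\M$ onto the closed simplex, and it maps $M$ onto $\Delta_n$.

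(b) The inequality follows from the definition of $E_i$. At a critical point $p$, the vector $\sum_ih_i(p,t_i)$ is a multiple of $\omega$. If the critical value is one, this vector equals $\omega$, so $t\in K$. The inequality and the strict monotonicity of the $E_i(p,\cdot)$ then show that $t$ is maximal.

Conversely, if $t\in\M$, the second welfare theorem gives a supporting price. It is strictly positive by strong monotonicity, and after normalization it is a maximizer with value one. Since $t\ne0$, the function $\sum_iE_i(\cdot,t_i)$ has a negative definite Hessian on $\Pi$, so the maximizer is unique. In any division with utilities at least $t$, every bundle minimizes expenditure at $p(t)$, and hence equals $h_i(p(t),t_i)$. Uniqueness and compactness make the $x_i$ continuous. So is $p$, being the normalized gradient of $u_i$ at $x_i(t)$ for any $i$ with $t_i>0$.

(c) By the implicit function theorem, for $t\in\R^n$ near $M$ the function $\sum_iE_i(\cdot,t_i)$ has a critical point that depends smoothly on $t$. Let $F(t)$ be its value. By (b), $M$ is locally the set $\{F=1\}$. By the envelope theorem, $\nabla F=\lambda\gg0$ on $M$. The same argument applies in the analytic category. Connectedness follows from the homeomorphism in (a).

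(d) For $v\in T_tM$ we have $H\,dp(v)+\sum_iv_im_i=0$, where $H=\sum_iD_ph_i$ is injective on the tangent space of $\Pi$. So $dp(v)=0$ if and only if $\sum_iv_im_i=0$. Since $p\cdot m_i=\lambda_i$, every $v\in\R^n$ with $\sum_iv_im_i=0$ lies in $T_tM$.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:alg}:} Number the components so that $\Phi_1,\dots,\Phi_d$ is a maximal algebraically independent family over $\R$. By the Jacobian criterion, algebraically independent rational functions have linearly independent differentials outside a proper algebraic set.

For $j>d$, choose a nonzero polynomial $G_j(y_1,\dots,y_d,y_j)$ with $G_j\circ\Phi=0$ and of least degree in $y_j$. This degree is positive, and by minimality $(\partial G_j/\partial y_j)\circ\Phi$ is not identically zero. Choose $P\ne0$ so that $P(Q)\ne0$ implies that ${\rm rank}\,d\Phi(Q)\ge d$ and that none of these derivatives vanishes at $\Phi(Q)$.

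For such a $Q$, the space $Z=\bigcap_{j>d}\ker dG_j(\Phi(Q))$ has dimension $d$. Differentiating $G_j\circ\Phi=0$ shows that ${\rm im}\,d\Phi(Q')\subseteq Z$ whenever $\Phi(Q')=\Phi(Q)$. For $Q'=Q$, the inclusion is an equality by the bound on the rank.\qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:pert}:} Extend $f_\varepsilon$ so that it is homogeneous of degree one in $p$, and put $h_\varepsilon=\nabla_p(E+f_\varepsilon)$. On $\Pi\times(0,\infty)$, this map differs from the diffeomorphism $h$ by a small term supported in a fixed compact set. For small $\varepsilon$ it is therefore a diffeomorphism onto $\R^\ell_{++}$. Define $u_\varepsilon(h_\varepsilon(p,\tau))=\tau$. Then $u_\varepsilon=u$ outside a fixed compact subset of $\R^\ell_{++}$, and $u_\varepsilon\to u$. By Lemma \ref{lem:open}, $u_\varepsilon\in\U$ for small $\varepsilon$.

The matrix $D_ph_\varepsilon$ is symmetric and annihilates $p$. Hence $p$ is normal to the indifference surface of $u_\varepsilon$ at $h_\varepsilon(p,\tau)$, so that this bundle is the cheapest one with utility $\tau$. By Euler's identity, its cost is $(E+f_\varepsilon)(p,\tau)$.\qed

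\section*{References}
{\small
\begin{description}
\item Anderson, T.W., Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 5, 111--150.
\item Basile, A., Graziano, M.G., Pesce, M. (2016). Oligopoly and cost sharing in economies with public goods. \emph{International Economic Review} 57, 487--506.
\item Bergstrom, T.C., Cornes, R.C. (1983). Independence of allocative efficiency from distribution in the theory of public goods. \emph{Econometrica} 51, 1753--1766.
\item Bergstrom, T.C., Varian, H.R. (1985). When do market games have transferable utility? \emph{Journal of Economic Theory} 35, 222--233.
\item Bhowmik, A. (2025). Characterizations of equilibrium allocations in an economy with public goods and infinitely many commodities. arXiv:2509.24437.
\item Billera, L.J., Bixby, R.E. (1973). A characterization of Pareto surfaces. \emph{Proceedings of the American Mathematical Society} 41, 261--267.
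\item Chiantini, L., Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. \emph{SIAM Journal on Matrix Analysis and Applications} 33, 1018--1037.
\item Chiappori, P.-A., Ekeland, I., Kubler, F., Polemarchakis, H.M. (2004). Testable implications of general equilibrium theory: a differentiable approach. \emph{Journal of Mathematical Economics} 40, 105--119.
\item Chiappori, P.-A., Gugl, E. (2020). Transferable utility and demand functions. \emph{Theoretical Economics} 15, 1307--1333.
\item Diamantaras, D., Gilles, R.P. (1996). The pure theory of public goods: efficiency, decentralization, and the core. \emph{International Economic Review} 37, 851--860.
\item Eisenberg, E. (1961). Aggregation of utility functions. \emph{Management Science} 7, 337--350.
\item Gilles, R.P., Diamantaras, D. (1998). Linear cost sharing in economies with non-Samuelsonian public goods: core equivalence. \emph{Social Choice and Welfare} 15, 121--139.
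\item Graziano, M.G., Pesce, M., Romaniello, M. (2023). Two characterizations of cost share equilibria. CSEF Working Paper 628.
\item Graziano, M.G., Romaniello, M. (2012). Linear cost share equilibria and the veto power of the grand coalition. \emph{Social Choice and Welfare} 38, 269--303.
\item Hirsch, M.W. (1976). \emph{Differential Topology}. Springer.
\item Mas-Colell, A. (1980). Efficiency and decentralization in the pure theory of public goods. \emph{Quarterly Journal of Economics} 94, 625--641.
\item Mas-Colell, A. (1985). \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press.
\item Sertel, M.R., Yildiz, M. (2003). Impossibility of a Walrasian bargaining solution. In: \emph{Advances in Economic Design}. Springer.
\item Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Transactions of the American Mathematical Society} 36, 63--89.
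\end{description}
}

\end{document}
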